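\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Two-Sided Resolvent Estimates and Polynomial Stability for Weakly Coupled Systems with Partial Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

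\begin{document}
\maketitle

\begin{abstract}
We consider $N$ second order evolution equations with symmetric positive semi-definite coupling and control matrices $A$ and $D$, where $\rank D<N$. We assume Kalman's rank condition, and that the resolvent of the underlying scalar equation is $o(|\beta|)$ at $i\beta$. We then bound the resolvent of the system from above, and from below along a sequence of frequencies, in terms of the dissipation of the scalar equation under resonant forcing. This extends a theorem of Rao and Zhang, which requires exponential stability of the scalar equation and smallness of $AD-DA$, and it improves their decay rates. The decay holds modulo a finite-dimensional space of undamped modes, and we give conditions for this space to be trivial. For wave systems with $A>0$, damped on the whole boundary of a smooth bounded domain in dimension two or three, the rate $t^{-1/3}$ is improved to $t^{-3/8}$, which is optimal in the ball. For Kelvin--Voigt damping in a box, with a $C^2$ coefficient vanishing exactly on an interior ball, $t^{-1/4}$ is improved to the optimal rate $t^{-1/2}$. Examples show that $o(|\beta|)$ cannot be replaced by $O(|\beta|)$, and that the optimal rate can change with the number of equations.
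\end{abstract}

{\small\it Keywords. weakly coupled systems, indirect damping, resolvent estimates, Kalman's rank condition, optimal decay rate}

\section{Introduction and the main result}

Let $H_1\subset H_0$ be infinite-dimensional complex Hilbert spaces with dense and compact embedding, and let $H_{-1}$ be the antidual of $H_1$ with pivot space $H_0$. Define $L:H_1\to H_{-1}$ by $\langle Lu,v\rangle=\langle u,v\rangle_{H_1}$. It induces a positive self-adjoint operator in $H_0$ with compact resolvent. Let $g$ be a bounded operator from $H_1$ into a Hilbert space $Z$. Norms without subscript are those of $H_0$, of $Z$, or of their products. To the scalar equation
\begin{equation}\label{scalar}
u''+Lu+g^*gu'=0
\end{equation}
we associate the system
\begin{equation}\label{system}
U''+LU+AU+Dg^*gU'=0,\qquad U=(u^{(1)},\dots,u^{(N)})^T.
\end{equation}
Here $L$ and $g$ act on each component, and $A$, $D$ are real symmetric positive semi-definite matrices of order $N$. Kalman's rank condition reads
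\begin{equation}\label{kalman}
\rank(D,AD,\dots,A^{N-1}D)=N.
\end{equation}

Rao and Zhang \cite[Theorem 2.1]{RZ} obtained the following result. Suppose that \eqref{kalman} holds, that $\|AD-DA\|$ is small, that the scalar equation is exponentially stable, and that
\begin{equation}\label{interp}
\|gu\|\leqslant C\|u\|_{H_1}^r\|u\|^{1-r},\qquad u\in H_1,
\end{equation}
for some $r\in[0,1]$. Then the classical solutions of \eqref{system} decay in the energy norm like $t^{-1/(2+2r)}$. For wave equations this gives $t^{-1/2}$ with viscous damping, $t^{-1/3}$ with boundary damping, and $t^{-1/4}$ with Kelvin--Voigt damping. They improved the boundary rate to $t^{-1/2}$ in one dimension and checked optimality on particular systems of two equations. They left open the optimality for boundary damping in general \cite[Section 5.2]{RZ}.

The study of indirect damping goes back to Russell \cite{Rus}. Polynomial decay for two weakly coupled equations was proved by Alabau, Cannarsa and Komornik \cite{ACK} for internal damping, and by Alabau-Boussouira \cite{Ala} and Liu and Rao \cite{LR07} for boundary damping. In the boundary damped wave models of the last two papers the undamped component satisfies a Dirichlet condition, so these models are not of the form \eqref{system}. Global Kelvin--Voigt damping of two waves was treated by Oquendo and Pacheco \cite{OP}. For $N$ equations, Li and Rao \cite{LiR} used \eqref{kalman} to reduce asymptotic stability to a scalar observability problem. For a single equation, decay rates are derived from observability and from estimates on spectral windows in \cite{AL,CPSST,PSV}; the last of these papers uses the trace estimates of Tataru \cite{Tat}. To our knowledge, the rates of \cite{RZ} are the best available for \eqref{system} with general local or boundary damping.

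Our main result, Theorem \ref{main}, replaces \eqref{interp} by a different quantity. We force \eqref{scalar} at frequency $\beta$ with an approximate eigenvector of $L$, and we measure the dissipation of the response. The smallest such dissipation bounds the resolvent of \eqref{system} from above. The largest bounds it from below along a sequence of frequencies. The hypotheses are \eqref{kalman} and an $o(|\beta|)$ bound on the scalar resolvent. The resulting decay estimates hold modulo finitely many undamped modes, whose presence is discussed in Proposition \ref{modes}.

For wave systems, and for every pair satisfying \eqref{kalman} with $\rank D<N$, we obtain the following rates.
\begin{center}
\begin{tabular}{lcl}
Damping and domain & Rate from \eqref{interp} & Rate obtained here\\ \hline
boundary, smooth domain & $t^{-1/3}$ & $t^{-3/8}$, optimal in the ball\\
boundary, box & $t^{-1/3}$ & $t^{-1/2}$, optimal\\
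Kelvin--Voigt outside a ball, box & $t^{-1/4}$ & $t^{-1/2}$, optimal\\
viscous on any open set, box & not covered & $t^{-1/2}$
\end{tabular}
\end{center}
In the first two lines the dimension is two or three, $A$ is positive definite, the whole boundary is damped, and the decay is modulo the undamped modes. In the last two lines there are no such modes, and the Kelvin--Voigt coefficient is of class $C^2$.

The abstract results are stated in Section 2 and proved in Section 3. Section 4 contains the applications, and Section 5 examines the optimality of the rates and of the hypotheses.

\section{Polynomial stability and preliminaries}

We equip $\mathcal H=H_1^N\times H_0^N$ with the norm given by $\|(U,V)\|_{\mathcal H}^2=\langle(L+A)U,U\rangle+\|V\|^2$. System \eqref{system} is governed by the operator
$$\cA(U,V)=(V,\,-LU-AU-Dg^*gV),$$
whose domain $\mathfrak D(\cA)$ consists of the pairs in $H_1^N\times H_1^N$ whose image lies in $\mathcal H$. Let $\cN$ be the closed span of the \emph{undamped modes}, that is, of the pairs $(U,i\beta U)$ with $\beta\in\mathbb R$ and
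\begin{equation}\label{undamped}
(L+A)U=\beta^2U,\qquad DgU=0.
\end{equation}
For $\theta>0$, we say that \eqref{system} \emph{decays at the rate $t^{-\theta}$ modulo $\cN$} if
\begin{equation}\label{decay}
\|e^{t\cA}x\|_{\mathcal H}\leqslant Mt^{-\theta}\|x\|_{\mathfrak D(\cA)},\qquad t\geqslant1,\quad x\in\mathfrak D(\cA)\cap\cN^\perp .
\end{equation}
The rate is \emph{optimal} if \eqref{decay} fails for every larger $\theta$.

Unless stated otherwise, $m=\rank D<N$. After an orthogonal change of unknowns,
\begin{equation}\label{blocks}
D=\diag(d_1,\dots,d_m,0,\dots,0),\quad d_j>0,\qquad
A=\begin{pmatrix}A_1&B\\ B^T&A_0\end{pmatrix},
\end{equation}
where $A_0$ has order $N-m$. For real $\beta$, set
$$R(\beta)=(L-\beta^2+i\beta g^*g)^{-1},\qquad \varrho(\beta)=\|R(\beta)\|_{H_0\to H_0},$$
with $\varrho(\beta)=\infty$ if the inverse does not exist.

Fix $\delta\in(0,1]$. Let $E_\beta$ be the spectral projection of $L$ corresponding to the eigenvalues $\mu$ with $\dist(\beta^2-\mu,\sigma(A_0))\leqslant\delta$. In particular,
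\begin{equation}\label{window}
\|(L-\beta^2)E_\beta\|\leqslant\|A\|+1 .
\end{equation}
Let $K\geqslant1$ be a constant, depending only on $A$, $D$ and $\delta$, which is fixed in the proof; any larger constant works as well. Define
\begin{gather*}
\cQ_\beta=\{f\in H_0:\ \|f\|=1,\ \|f-E_\beta f\|\leqslant K\varrho(\beta)\},\\
\eta_-(\beta)=\inf_{f\in\cQ_\beta}\|gR(\beta)f\|,\qquad
\eta_+(\beta)=\sup_{f\in\cQ_\beta}\|gR(\beta)f\|,
\end{gather*}
with $\eta_-(\beta)=\infty$ if $\cQ_\beta$ is empty.

\begin{theorem}\label{main}
Assume that
\begin{enumerate}
\item[\rm(i)] $A$ and $D$ satisfy Kalman's rank condition \eqref{kalman}, and $\rank D<N$;
\item[\rm(ii)] $\varrho(\beta)\to0$ as $\beta\to+\infty$.
\end{enumerate}
Then $\cN$ is finite-dimensional, and there are $c,C>0$ such that the following hold.
\begin{enumerate}
\item[\rm(a)] For all large $\beta$, the point $i\beta$ is in the resolvent set of $\cA$, and
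\begin{equation}\label{upper}
\|(i\beta-\cA)^{-1}\|\leqslant C\big(\beta+\eta_-(\beta)^{-2}\big)\leqslant C\big(\beta+4\beta^2\|gE_\beta\|^2\big).
\end{equation}
\item[\rm(b)] For every large eigenvalue $\mu$ of $L$ there is $\beta>0$ such that $\Ker(L-\mu)\subset\Ran E_\beta$ and
\begin{equation}\label{lower}
\|(i\beta-\cA)^{-1}\|\geqslant c\,\eta_+(\beta)^{-2}\geqslant c\,\beta/\varrho(\beta).
\end{equation}
\item[\rm(c)] Let $r\geqslant-1/2$. If $\eta_-(\beta)^{-1}=O(\beta^{1+r})$, and in particular if $\|gE_\beta\|=O(\beta^r)$, then \eqref{system} decays at the rate $t^{-1/(2+2r)}$ modulo $\cN$.
\end{enumerate}
\end{theorem}

We call a closed subspace $X\subset H_0$ \emph{reducing} if it is spanned by eigenvectors of $L$ and $\langle gu,gv\rangle=0$ for all $u\in X\cap H_1$, $v\in X^\perp\cap H_1$. We call it \emph{simple} if, in addition, $\dim g(X\cap H_1)\leqslant1$. Such subspaces arise from separation of variables.

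\begin{corollary}\label{optimal}
Assume {\rm(i)} and {\rm(ii)}, and let $r\geqslant-1/2$.
\begin{enumerate}
\item[\rm(a)] If $\varrho(\beta)=O(1/\beta)$, then \eqref{decay} fails for $\theta>1/2$.
\item[\rm(b)] Let $\phi_k$ be unit eigenvectors of $L$, each lying in a simple subspace, with eigenvalues $\mu_k\to\infty$ and $\|g\phi_k\|\geqslant c\mu_k^{r/2}$. Then \eqref{decay} fails for $\theta>1/(2+2r)$.
\item[\rm(c)] Let $H_0$ be an orthogonal sum of simple subspaces. Then \eqref{system} decays at the rate $t^{-1/(2+2r)}$ modulo $\cN$ if and only if there is $C$ such that $\|g\phi\|\leqslant C\mu^{r/2}\|\phi\|$ whenever $L\phi=\mu\phi$.
\end{enumerate}
\end{corollary}

We turn to the undamped modes. Let $\osc A$ be the difference between the largest and the smallest eigenvalue of $A$. Let $\ell_*$ be the infimum of the lengths of the bounded intervals $I$ such that $g$ is not injective on the spectral subspace of $L$ corresponding to $I$. If there is no such interval, set $\ell_*=\infty$.

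\begin{proposition}\label{modes}
Assume that $g\phi\neq0$ for every eigenvector $\phi$ of $L$.
\begin{enumerate}
\item[\rm(a)] Let \eqref{kalman} hold. Then $\cN=\{0\}$ if $\osc A<\ell_*$. The same is true if no nonzero difference of eigenvalues of $A$ is a difference of eigenvalues of $L$.
\item[\rm(b)] For every $\ell>\ell_*$ there is a pair $(A,D)$ satisfying {\rm(i)} with $\osc A\leqslant\ell$ and $\cN\neq\{0\}$.
\item[\rm(c)] If {\rm(ii)} holds, then $\ell_*>0$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem}
We compare these statements with \cite{RZ}.
\begin{enumerate}
\item By Lemma \ref{pencil} below, (ii) says that the resolvent of the generator of \eqref{scalar} is $o(|\beta|)$ at $i\beta$. Exponential stability gives the stronger bound $\varrho(\beta)=O(1/\beta)$. By a Neumann series, both conditions on $\varrho$ are unchanged when a constant is added to $L$.
\item Inequality \eqref{interp} implies $\|gE_\beta\|=O(\beta^r)$. The smallness of $AD-DA$ is used in \cite{RZ} only to exclude undamped modes \cite[Proposition 3.2]{RZ}. Thus Theorem \ref{main}(c) contains the decay estimate of \cite{RZ} for $\rank D<N$. If $\rank D=N$, estimate \eqref{Ybound} below shows that the resolvent of the system is $O(1+\beta\varrho(\beta))$, so nothing is lost by coupling.
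\item By Proposition \ref{modes}, Kalman's condition excludes undamped modes for all pairs $(A,D)$ exactly when $\ell_*=\infty$. This is the case for the internal dampings of Section 4. For the boundary damped string of \cite[Example 4.5]{RZ}, $g$ has rank one, so $\ell_*$ is the smallest spectral gap, namely $2\pi^2$.
\end{enumerate}
\end{remark}

Resolvent bounds are converted into decay rates by the theorem of Borichev and Tomilov.

\begin{lemma}[{\cite[Theorem 2.4]{BT}}]\label{BT}
Let $\mathcal B$ generate a bounded $C_0$-semigroup on a Hilbert space, with no spectrum on $i\mathbb R$, and let $\theta>0$. Then $\|e^{t\mathcal B}\mathcal B^{-1}\|=O(t^{-\theta})$ as $t\to\infty$ if and only if $\|(i\beta-\mathcal B)^{-1}\|=O(|\beta|^{1/\theta})$ as $|\beta|\to\infty$.
\end{lemma}

For real $\beta$, the operator
$$P(\beta)=L+A-\beta^2+i\beta Dg^*g:\ H_1^N\to H_{-1}^N$$
is a compact perturbation of a coercive operator. Hence it is Fredholm of index zero. Also $P(\beta)^*=P(-\beta)$. The equation $(i\beta-\cA)(U,V)=(F,G)$ is equivalent to
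\begin{equation}\label{elim}
V=i\beta U-F,\qquad P(\beta)U=G+i\beta F+Dg^*gF .
\end{equation}
The next lemma is standard (compare \cite{AL,CPSST}) and holds for any rank of $D$.

\begin{lemma}\label{pencil}
Let $|\beta|\geqslant1$. Then $i\beta-\cA$ is invertible if and only if $P(\beta)$ is injective. In that case, with $p=\|P(\beta)^{-1}\|_{H_0^N\to H_0^N}$,
$$|\beta|p\leqslant\|(i\beta-\cA)^{-1}\|\leqslant C(1+|\beta|p).$$
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{elim}, and so does the lower bound on taking $F=0$. Give $H_1^N$ the norm $\langle(L+A)U,U\rangle^{1/2}$, and put $P=P(\beta)$, $b=1+|\beta|p$. The identity
$$\langle(L+A)U,U\rangle=\beta^2\|U\|^2+\re\langle PU,U\rangle$$
shows that $P(\pm\beta)^{-1}:H_0^N\to H_1^N$ have norm at most $b$. By duality the same bound holds for $P^{-1}:H_{-1}^N\to H_0^N$. Using the identity again, $P^{-1}:H_{-1}^N\to H_1^N$ has norm at most $1+|\beta|b$. The upper bound follows, because the solution of \eqref{elim} is
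$$U=P^{-1}G+\frac{F-P^{-1}(L+A)F}{i\beta},\qquad V=i\beta P^{-1}G-P^{-1}(L+A)F .$$
\end{proof}

Since $p$ is even in $\beta$, it suffices to consider $\beta>0$. We often omit the argument $\beta$ from $R$ and $\varrho$.

\begin{lemma}\label{scal}
Let $\beta>0$ and $\varrho(\beta)<\infty$. Then
\begin{equation}\label{gR}
\|gR\|_{H_0\to Z}^2\leqslant\varrho/\beta,\qquad \|Rg^*\|_{Z\to H_0}^2\leqslant\varrho/\beta,\qquad\|gRg^*\|\leqslant1/\beta .
\end{equation}
For $d>0$, the inverse $R_d=(L-\beta^2+i\beta d\,g^*g)^{-1}$ exists, and for $f\in H_0$,
\begin{equation}\label{Rd}
\|R_df\|\leqslant C_d\varrho\|f\|,\qquad C_d^{-1}\|gRf\|\leqslant\|gR_df\|\leqslant C_d\|gRf\|,
\end{equation}
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
For $f\in H_{-1}$ and $y=R(\pm\beta)f$ we have $\beta\|gy\|^2=|\im\langle f,y\rangle|$. This gives the first and third bounds in \eqref{gR}. The second follows by duality.

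Let $(L-\beta^2+i\beta d\,g^*g)u=f$, $y=Rf$ and $w=u-y$. Then
$$w=i\beta(1-d)Rg^*gu,\qquad (L-\beta^2+i\beta d\,g^*g)w=i\beta(1-d)g^*gy .$$
The first identity gives $\|gw\|\leqslant|1-d|\,\|gu\|$. Pairing the second with $w$ and taking imaginary parts gives $d\|gw\|\leqslant|1-d|\,\|gy\|$. Hence $\|gu\|$ and $\|gy\|$ are comparable. The first identity now gives $\|w\|\leqslant C_d(\beta\varrho)^{1/2}\|gy\|\leqslant C_d\varrho\|f\|$. Taking $f=0$ proves injectivity, and therefore invertibility.
\end{proof}

By the Hautus lemma, \eqref{kalman} holds if and only if $\Ker D$ contains no eigenvector of $A$. In the notation \eqref{blocks}, this means that $\Ker B$ contains no eigenvector of $A_0$. So the next lemma applies to both $(A,D)$ and $(A_0,B)$.

\begin{lemma}\label{hautus}
Let $S$ be a real symmetric matrix, and let $T$ be a real matrix whose kernel contains no eigenvector of $S$. There is $C$ such that
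$$\|W\|\leqslant C\big(\|(L+S-\beta^2)W\|+\|TW\|\big)$$
for all real $\beta$ and all vectors $W$ with components in the domain of $L$.
\end{lemma}

\begin{proof}
On the set $t\in\mathbb R$, $|x|=1$, the function $|(S+t)x|^2+|Tx|^2$ is continuous and positive, and it tends to infinity with $|t|$. Hence it has a positive minimum. Expand $W$ in eigenvectors of $L$ and take $t=\mu-\beta^2$ for each eigenvalue $\mu$.
\end{proof}

\section{Proof of the main result}

We first split off the undamped modes.

\begin{proposition}\label{split}
The operator $\cA$ generates a contraction semigroup on $\mathcal H$ which leaves $\cN$ and $\cN^\perp$ invariant. The part of $\cA$ in $\cN^\perp$ has no spectrum on $i\mathbb R$.
\end{proposition}

\begin{proof}
We have $\re\langle\cA(U,V),(U,V)\rangle_{\mathcal H}=-\langle DgV,gV\rangle$, and $\cA$ is invertible by \eqref{elim} with $\beta=0$. So the Lumer--Phillips theorem applies. The same identity shows that $\Ker(i\beta-\cA)$ consists of the pairs $(U,i\beta U)$ satisfying \eqref{undamped}.

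For a Hilbert space contraction $T$ and $|\zeta|=1$, the equations $Tx=\zeta x$ and $T^*x=\bar\zeta x$ are equivalent. Hence $\Ker(i\beta-\cA)=\Ker(i\beta-\cA)^*$, and $\cN$ is invariant under both the semigroup and its adjoint. The range of $i\beta-\cA$ is closed, by \eqref{elim} and the Fredholm property of $P(\beta)$. It is therefore equal to $\Ker(i\beta-\cA)^\perp$, which contains $\cN^\perp$. Thus the part of $i\beta-\cA$ in $\cN^\perp$ is bijective.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Throughout, $\beta$ is large, and $c$, $C$ depend only on $A$, $D$ and $\delta$.

\medskip
\emph{Step 1: the damped components.} Write $U=(Y,W)$ and $F=(F_1,F_0)\in H_0^N$ according to \eqref{blocks}. The equation $P(\beta)U=F$ becomes
\begin{gather}
y_j=R_{d_j}f_j\quad(1\leqslant j\leqslant m),\qquad (f_1,\dots,f_m)^T=F_1-A_1Y-BW,\label{eqY}\\
(L+A_0-\beta^2)W=F_0-B^TY.\label{eqW}
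\end{gather}
By \eqref{Rd},
\begin{equation}\label{Ybound}
\|Y\|\leqslant C\varrho\,(\|F\|+\|U\|).
\end{equation}
Pairing the equation with $U$ gives
\begin{equation}\label{diss}
\im\langle F,U\rangle=\beta\sum_{j=1}^m d_j\|gR_{d_j}f_j\|^2 .
\end{equation}

\emph{Step 2: a lower bound for $\|F\|$.} Let $\|U\|=1$. By \eqref{eqW} and the definition of $E_\beta$,
\begin{equation}\label{Wbound}
\delta\|(I-E_\beta)W\|\leqslant\|(L+A_0-\beta^2)W\|\leqslant\|F\|+C\|Y\| .
\end{equation}
If $E_\beta=0$, then \eqref{Ybound}, \eqref{Wbound} and (ii) give $\|F\|\geqslant c$. If $E_\beta\neq0$, we claim that
\begin{equation}\label{claim}
\|F\|\geqslant c\,\beta\,\eta_-(\beta)^2 .
\end{equation}
In this case $\cQ_\beta$ is not empty, so $\beta\eta_-^2\leqslant\varrho$ by \eqref{gR}. We may therefore assume that $\|F\|\leqslant\varrho$. Then
$$\|Y\|+\|(I-E_\beta)W\|+\|(L+A_0-\beta^2)W\|\leqslant C\varrho .$$
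Since $\varrho\to0$, Lemma \ref{hautus} gives $\|BW\|\geqslant c$. By \eqref{eqY}, there is an index $j$ such that
$$\|f_j\|\geqslant c_1,\qquad\|(I-E_\beta)f_j\|\leqslant C_1\varrho,$$
where $c_1$ and $C_1$ depend only on $A$, $D$ and $\delta$. We fix $K\geqslant\max(1,C_1/c_1)$. Then $f_j/\|f_j\|\in\cQ_\beta$, so $\|gRf_j\|\geqslant c_1\eta_-$. Now \eqref{claim} follows from \eqref{diss} and \eqref{Rd}.

\medskip
\emph{Step 3: proof of {\rm(a)} and {\rm(c)}.} Let $f\in\cQ_\beta$. We pair the equation for $Rf$ with $E_\beta f$; this is a frequency form of the cross multiplier of indirect stabilization \cite{ACK}. It gives
$$\|E_\beta f\|^2=\langle Rf,(L-\beta^2)E_\beta f\rangle+i\beta\langle gRf,gE_\beta f\rangle .$$
The left side lies between $1-K^2\varrho^2$ and $1$. The first term on the right is $O(\varrho)$ by \eqref{window}. Hence
\begin{equation}\label{cross}
\tfrac12\leqslant\beta\,|\langle gRf,gE_\beta f\rangle|\leqslant2,\qquad f\in\cQ_\beta .
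\end{equation}
In particular $\eta_->0$ and $\eta_-^{-1}\leqslant2\beta\|gE_\beta\|$. Step 2 and Lemma \ref{pencil} now give (a).

It follows that \eqref{undamped} has nonzero solutions only for $\beta$ in a bounded set. Since $L+A$ has compact resolvent, $\cN$ is finite-dimensional. Part (c) follows from (a), Proposition \ref{split} and Lemma \ref{BT}.

\medskip
\emph{Step 4: reduction to a matrix.} We prove (b) in a stronger form, by a Schur complement argument. Let $X$ be a reducing subspace, for instance $H_0$. Its orthogonal projection commutes with $L$ and $g^*g$, so each $R_d$ leaves $X$ invariant. Let $\phi\in X$ be a unit eigenvector with a large eigenvalue $\mu$. We shall find $\beta$ with $E_\beta\Ker(L-\mu)=\Ker(L-\mu)$ and
\begin{equation}\label{lowerX}
\|(i\beta-\cA)^{-1}\|\geqslant c\,\eta_X^{-2},\qquad \eta_X=\sup_{f\in\cQ_\beta\cap X}\|gRf\| .
\end{equation}
Neither $c$ nor the threshold for $\mu$ depends on $X$.

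Choose $\alpha\in\sigma(A_0)$, and let $\beta^2$ range over $I_\mu=[\mu+\alpha-\delta/4,\mu+\alpha+\delta/4]$. Let $\Pi$ be the spectral projection of $L+A_0$ in $X^{N-m}$ for the interval $[\mu+\alpha-\delta/2,\mu+\alpha+\delta/2]$. Its range is finite-dimensional, nonzero and independent of $\beta$. For $\beta^2\in I_\mu$, the space $\Ran E_\beta$ contains $\Ker(L-\mu)$ and the components of every element of $\Ran\Pi$. On $\Ker\Pi$, the operator $L+A_0-\beta^2$ has an inverse of norm at most $4/\delta$.

Given $V\in\Ran\Pi$, consider the following equations for $Y\in X^m$ and $V_1\in\Ker\Pi$:
\begin{gather*}
y_j=R_{d_j}f_j,\qquad (f_1,\dots,f_m)^T=-A_1Y-BV-BV_1,\\
V_1=-(L+A_0-\beta^2)^{-1}(I-\Pi)B^TY .
\end{gather*}
Substitute the last equation into the others. By \eqref{Rd} and (ii), a Neumann series gives a unique solution. It is linear in $V$, continuous in $\beta$, and satisfies
\begin{equation}\label{corr}
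\|Y\|+\|V_1\|\leqslant C\varrho\|V\| .
\end{equation}
For $U=(Y,V+V_1)$ we have
\begin{equation}\label{schur}
P(\beta)U=(0,S(\beta)V),\qquad S(\beta)V=(L+A_0-\beta^2)V+\Pi B^TY .
\end{equation}
Write $S=S_1+iS_2$, with $S_1$ and $S_2$ Hermitian on $\Ran\Pi$.

\medskip
\emph{Step 5: proof of {\rm(b)}.} By \eqref{corr}, $S_1(\beta)=L+A_0-\beta^2+O(\varrho)$. The number $\mu+\alpha$ is an eigenvalue of $L+A_0$ on $\Ran\Pi$, say the $k$-th in increasing order. By the min-max principle, the $k$-th eigenvalue of $S_1(\beta)$ is positive at the left end of $I_\mu$ and negative at the right end. Hence $S_1(\beta)$ is singular for some $\beta^2\in I_\mu$. We fix this $\beta$.

Next we estimate $S_2$. The unit vectors of $E_\beta X$ belong to $\cQ_\beta\cap X$. So does $(\phi+h)/\|\phi+h\|$ whenever $h\in X$, $E_\beta h=0$ and $\|h\|=\varrho$. For such $h$ we deduce $\|gRh\|\leqslant3\eta_X$. By linearity,
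$$\|gRf\|\leqslant\eta_X\big(\|E_\beta f\|+3\varrho^{-1}\|(I-E_\beta)f\|\big),\qquad f\in X .$$
By \eqref{corr}, $\|f_j\|\leqslant C\|V\|$ and $\|(I-E_\beta)f_j\|\leqslant C\varrho\|V\|$. Thus \eqref{diss}, \eqref{schur} and \eqref{Rd} give
$$0\leqslant\langle S_2V,V\rangle=\im\langle P(\beta)U,U\rangle\leqslant C\beta\eta_X^2\|V\|^2$$
for all $V\in\Ran\Pi$. Therefore $\|S_2\|\leqslant C\beta\eta_X^2$.

Take a unit vector $V\in\Ker S_1$. Then $\|U\|\geqslant1$ and $\|P(\beta)U\|=\|S_2V\|\leqslant C\beta\eta_X^2$. Lemma \ref{pencil} gives \eqref{lowerX}. The case $X=H_0$, together with \eqref{gR}, is (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{optimal}]
The resolvent of $\cA$ on the finite-dimensional space $\cN$ is $O(1/\beta)$. So, by Lemma \ref{BT}, \eqref{decay} implies $\|(i\beta-\cA)^{-1}\|=O(\beta^{1/\theta})$. Part (a) now follows from \eqref{lower}.

If $v\in\Ran E_\beta$ and $gv=0$, then $v=R(L-\beta^2)v$. For large $\beta$ this forces $v=0$, by \eqref{window} and (ii). Consequently $\dim E_\beta X\leqslant1$ for every simple subspace $X$.

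Let $X$ be simple, and let $\phi$, $\mu$, $\beta$ be as in \eqref{lowerX}. For $f\in\cQ_\beta\cap X$ we have $E_\beta f=\gamma\phi$ with $|\gamma|\geqslant1/2$, and $gRf$ is parallel to $g\phi$. So \eqref{cross} gives $\beta\|gRf\|\,\|g\phi\|\leqslant4$. Hence
$$\|(i\beta-\cA)^{-1}\|\geqslant c\mu\|g\phi\|^2,\qquad\beta^2=\mu+O(1).$$
This proves (b).

In (c), the images under $g$ of different summands are orthogonal. Hence it is enough to test the condition on eigenvectors lying in one summand, and necessity follows from the last inequality. Conversely, $\Ran E_\beta$ meets each summand in at most one eigenline. The condition therefore gives $\|gE_\beta\|=O(\beta^r)$, and Theorem \ref{main}(c) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{modes}]
(a) Let $U\neq0$ solve \eqref{undamped}. Write $U=\sum_kU_k$ with $AU_k=\lambda_kU_k$ and distinct $\lambda_k$. Then $LU_k=(\beta^2-\lambda_k)U_k$, so the vectors $DU_k$ are mutually orthogonal, as observed in \cite{RZ}. By \eqref{kalman}, $D$ is injective on each eigenspace of $A$. Hence $DU\neq0$.

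The components of $DU$ lie in $\Ker g$ and in a spectral subspace of $L$ for an interval of length $\osc A$. Thus $\osc A\geqslant\ell_*$. Moreover, at least two of the $U_k$ are nonzero, since $\Ker g$ contains no eigenvector. The corresponding difference $\lambda_k-\lambda_l$ is a difference of eigenvalues of $L$.

(b) There are eigenvectors $\phi_1,\dots,\phi_N$, with $N\geqslant2$ and eigenvalues $\mu_1<\dots<\mu_N\leqslant\mu_1+\ell$, such that $g\sum_k\phi_k=0$. Let $A=\diag(\mu_N-\mu_k)$, and let all entries of $D$ equal $1$. Then (i) holds, and $U=(\phi_1,\dots,\phi_N)^T$ solves \eqref{undamped} with $\beta^2=\mu_N$.

(c) As in the preceding proof, $g$ is injective on the spectral subspace for $[\beta^2-1,\beta^2+1]$ when $\varrho(\beta)<1$. Only finitely many eigenvalues remain, and a sufficiently short interval contains at most one of them.
\end{proof}

\section{Examples of application}

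In this section $\Omega\subset\mathbb R^n$ is a bounded connected open set with boundary $\Gamma$, and $(A,D)$ is any pair satisfying (i). A \emph{box} is a product of bounded open intervals.

\begin{example}\label{exB}{\bf Wave systems with boundary damping.}
\begin{equation}\label{bdry}
\begin{cases}U''-\Delta U+AU=0&\text{in }\mathbb R^+\times\Omega,\\
\partial_\nu U+DU'=0&\text{on }\mathbb R^+\times\Gamma.\end{cases}
\end{equation}
\end{example}

We assume that the least eigenvalue $\lambda$ of $A$ is positive, so that the energy defines a norm. Take $H_0=L^2(\Omega)$, $H_1=H^1(\Omega)$, $Z=L^2(\Gamma)$ and $gu=u|_\Gamma$. Let $L=\lambda-\Delta$ with the Neumann condition. Then \eqref{bdry} has the form \eqref{system}, with coupling matrix $A-\lambda I$. No eigenfunction has vanishing Cauchy data, so Proposition \ref{modes} applies.

\begin{theorem}\label{thB}
Let $n\in\{2,3\}$, let $A$ be positive definite, and let $\Omega$ be smooth or a box. Then $\cN$ is finite-dimensional, and the following hold modulo $\cN$.
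\begin{enumerate}
\item[\rm(a)] If $\Omega$ is smooth, \eqref{bdry} decays at the rate $t^{-3/8}$.
\item[\rm(b)] If $\Omega$ is a box, \eqref{bdry} decays at the rate $t^{-1/2}$, and this rate is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
The solution of $(\Delta+\beta^2)u=-f$ in $\Omega$, $\partial_\nu u+i\beta u=0$ on $\Gamma$, satisfies $\beta\|u\|\leqslant C\|f\|$ for $\beta\geqslant1$. For smooth domains this is \cite[Theorem 1.8]{BSW}. It also holds for Lipschitz domains that are star-shaped with respect to a ball, by results of Melenk and of Cummings and Feng; see \cite[Section 1.2]{BSW}. Thus $\varrho=O(1/\beta)$ in both cases. It remains to estimate $\|gv\|$ for a unit vector $v\in\Ran E_\beta$.

(a) We show that $\|gv\|\leqslant C\beta^{1/3}$; then Theorem \ref{main}(c) applies with $r=1/3$. The exponent is due to Tataru \cite{Tat}. For completeness we give a proof, using the energy functional of \cite{HT,BHT}.

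Let $s\in[0,s_0]$ be the distance to $\Gamma$ in a collar. Regard $v$ as a function of $s$ with values in $L^2(\Gamma)$, whose norm and inner product we denote by $|\cdot|$ and $(\cdot,\cdot)$. Let $h_s$ be the metric on the parallel surface at distance $s$, and let $T(s)$ be the operator of the form $q_s(w)=\int_\Gamma|dw|_{h_s}^2d\Gamma$. Then $\Delta$ differs from $\partial_s^2-T(s)$ by a first order operator. By \eqref{window} and $\|\nabla v\|\leqslant C\beta$,
$$v_{ss}=T(s)v-\beta^2v+F,\qquad\int_0^{s_0}|F|^2ds\leqslant C\beta^2 .$$
Put $e(s)=|v_s|^2+\beta^2|v|^2-q_s(v)$. Then $e_s=2\re(F,v_s)-(\partial_sq_s)(v)$. Hence $\int_0^{s_0}(|e|+|e_s|)\,ds\leqslant C\beta^2$, and so $\sup|e|\leqslant C\beta^2$.

The function $z(s)=|v(s)|^2$ satisfies $z_s(0)=0$, by the Neumann condition, and
$$z_{ss}=4|v_s|^2-2e+2\re(F,v)\geqslant-C\beta^2-2|F|\,|v| .$$
Integrating twice gives $z(0)\leqslant z(s)+C\beta^2s^2+C\beta s$. Averaging over $0<s<s_0\beta^{-2/3}$ gives $z(0)\leqslant C\beta^{2/3}$, as required.

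(b) Expand $v$ in products of cosines, indexed by $(k_1,k')\in\mathbb N\times\mathbb N^{n-1}$. For fixed $k'$, \eqref{window} confines $k_1^2$ to an interval of fixed length. So the number of admissible $k_1$ is bounded independently of $k'$ and $\beta$. By orthogonality in $k'$ and the Cauchy--Schwarz inequality, the traces of $v$ on the two faces orthogonal to the first axis are bounded in $L^2$. The same holds for the other faces. Thus $\|gE_\beta\|=O(1)$, and we apply Theorem \ref{main}(c) and Corollary \ref{optimal}(a).
\end{proof}

\begin{remark}
The trace estimate in (a) holds in every dimension. Hence the rate $t^{-3/8}$ modulo $\cN$ holds in any smooth bounded domain, with damping on any part of $\Gamma$, provided that (ii) is satisfied. In particular the exponent $1/3$ is not optimal.
\end{remark}

\begin{example}{\bf Wave and plate systems with local viscous damping.}
\begin{equation}\label{visc}
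U''+LU+AU+D\chi_\omega U'=0\quad\text{in }\mathbb R^+\times\Omega .
\end{equation}
\end{example}

Here $\omega\subset\Omega$ is open and nonempty, $H_0=Z=L^2(\Omega)$ and $g=\chi_\omega$. The operator $L$ is $-\Delta$ with $H_1=H_0^1(\Omega)$, or $\Delta^2$ with $H_1=H_0^2(\Omega)$. Finite sums of eigenfunctions are analytic in $\Omega$. Hence $\ell_*=\infty$ and $\cN=\{0\}$.

For boxes we need the following lemma. Estimates of this type go back to Connes \cite{Con} and Jaffard \cite{Jaf}. We include a proof for spectral windows of any fixed length.

\begin{lemma}\label{box}
Let $\Omega$ be a box, let $\omega\subset\Omega$ be open and nonempty, and let $\ell>0$. There is $C$ such that $\|v\|\leqslant C\|v\|_{L^2(\omega)}$ for every sum $v$ of Dirichlet eigenfunctions of $-\Delta$ whose eigenvalues lie in an interval of length $\ell$.
\end{lemma}

\begin{proof}
By odd reflection, $v$ becomes a trigonometric polynomial on a flat torus, which we give total measure one. Fix $0\neq\psi\in C_c^\infty(\omega)$. If the lemma fails, there are such polynomials $v_j$ with $\|v_j\|=1$ and $\|\psi v_j\|\leqslant1/j$.

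Let $w(k)=(1+|k|)^{-n-1}$ on the dual lattice, and let $w_0=\sum_kw(k)$. The formula $\|u\|_*^2=\sum_kw(k)|\hat u(k)|^2$ defines a norm on $H^{-(n+1)/2}$. By Parseval's identity,
$$\sum_\xi\big(\|e^{-i\xi\cdot x}v_j\|_*^2+j^2\|\psi e^{-i\xi\cdot x}v_j\|_*^2\big)\leqslant2w_0=2w_0\sum_\xi|\hat v_j(\xi)|^2 .$$
So there is $\xi_j$ with $\hat v_j(\xi_j)\neq0$ such that $u_j=e^{-i\xi_j\cdot x}v_j/\hat v_j(\xi_j)$ satisfies
$$\|u_j\|_*^2+j^2\|\psi u_j\|_*^2\leqslant2w_0 .$$
Along a subsequence, $u_j$ converges weakly to a distribution $u$ with $\hat u(0)=1$ and $\psi u=0$.

Let $\Sigma=\{k:\hat u(k)\neq0\}$. If $k\in\Sigma$, then $\xi_j$ and $\xi_j+k$ are both frequencies of $v_j$ for large $j$. Therefore
\begin{equation}\label{shell}
\big|2\xi_j\cdot k+|k|^2\big|\leqslant\ell\quad\text{for large }j .
\end{equation}
Apply this to a basis of $\operatorname{span}\Sigma$ chosen in $\Sigma$. It shows that the orthogonal projections of the $\xi_j$ on $\operatorname{span}\Sigma$ are bounded. Then \eqref{shell} gives $|k|^2\leqslant\ell+C|k|$ on $\Sigma$, so $\Sigma$ is finite. Thus $u$ is a nonzero trigonometric polynomial vanishing on an open set, which is impossible.
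\end{proof}

\begin{theorem}\label{thV}
\begin{enumerate}
\item[\rm(a)] If {\rm(ii)} holds, then \eqref{visc} decays at the rate $t^{-1/2}$. This rate is optimal if the scalar equation is exponentially stable.
\item[\rm(b)] If $\Omega$ is a box and $L=-\Delta$, then \eqref{visc} decays at the rate $t^{-1/2}$ for every nonempty open set $\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{main}(c) with $r=0$ and Corollary \ref{optimal}(a).

For (b) we combine Lemma \ref{hautus} with the scalar argument of \cite{AL}. Let $\beta\geqslant1$, $P(\beta)U=F$ and $G=(L+A-\beta^2)U$. Then $\|G\|\leqslant\|F\|+\beta\|DgU\|$. Let $E$ be the spectral projection of $L$ for $|\mu-\beta^2|\leqslant\|A\|+1$, so that $\|(I-E)U\|\leqslant\|G\|$. Lemmas \ref{hautus} and \ref{box} give
$$\|U\|\leqslant C(\|G\|+\|EDU\|)\leqslant C(\|G\|+\|gEDU\|)\leqslant C(\|F\|+\beta\|DgU\|).$$
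Since $\beta\|DgU\|^2\leqslant C\|F\|\,\|U\|$, we obtain $\|U\|\leqslant C\beta\|F\|$. We conclude by Lemma \ref{pencil}, Proposition \ref{split} and Lemma \ref{BT}.
\end{proof}

\begin{example}{\bf Wave systems with local Kelvin--Voigt damping.}
\begin{equation}\label{KV}
\begin{cases}U''-\Delta U+AU-aD\Delta(aU')=0&\text{in }\mathbb R^+\times\Omega,\\
U=0&\text{on }\mathbb R^+\times\Gamma.\end{cases}
\end{equation}
\end{example}

This is the model of \cite[Example 4.3]{RZ}, with $L=-\Delta$, $H_1=H_0^1(\Omega)$, $Z=L^2(\Omega)^n$ and $gu=\nabla(au)$. We assume that
\begin{equation}\label{core}
0\leqslant a\in C^2(\overline\Omega),\qquad\{x\in\overline\Omega:a(x)=0\}=\cO:=\{|x|\leqslant b\}\subset\Omega,\quad b>0 .
\end{equation}
By analyticity we again have $\ell_*=\infty$ and $\cN=\{0\}$. Here we estimate $\eta_-$ directly, rather than through $\|gE_\beta\|$.

\begin{theorem}\label{thKV}
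If $\Omega$ is a box and \eqref{core} holds, then \eqref{KV} decays at the rate $t^{-1/2}$, and this rate is optimal.
\end{theorem}

\begin{proof}
By Theorem \ref{main}(c) and Corollary \ref{optimal}(a), it is enough to show that $\varrho=O(1/\beta)$ and $\eta_-\geqslant c/\beta$. The first bound is close to a result of Liu and Rao \cite{LR06}. We prove it because the same identities are needed for the second.

\medskip
\emph{Step 1: $\varrho=O(1/\beta)$ for any $\Omega$ satisfying \eqref{core}.} Since $\Ker g$ contains no eigenfunction, $R(\beta)$ exists for $\beta\geqslant1$. Let $\|f\|=1$, and put
$$y=Rf,\qquad z=ay,\qquad e=\beta\|\nabla z\|,\qquad J=\|\nabla y\|+\beta\|y\| .$$
For $\varphi\in H_0^1(\Omega)$,
\begin{equation}\label{weak}
\int_\Omega\big(\nabla y\cdot\nabla\bar\varphi-\beta^2y\bar\varphi+i\beta\nabla z\cdot\nabla(a\bar\varphi)\big)dx=\int_\Omega f\bar\varphi\,dx .
\end{equation}
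The choice $\varphi=y$ gives
\begin{equation}\label{k1}
e^2\leqslant J,\qquad\beta^2\|y\|^2\leqslant\|\nabla y\|^2+J .
\end{equation}
Next take $\varphi=a^2y$. We have $\re\nabla y\cdot\nabla(a^2\bar y)=|\nabla z|^2-|y\nabla a|^2$ and $|\im\nabla z\cdot\nabla(a^2\bar z)|\leqslant C|z|\,|\nabla z|$. So the real part of \eqref{weak} gives
$$\beta^2\|z\|^2\leqslant\|\nabla z\|^2+C(1+e)\|z\|,$$
whence $\beta^2\|z\|\leqslant C(1+e)$. The coefficient $a$ has a positive lower bound on $\Omega_\varepsilon=\Omega\cap\{|x|>b+\varepsilon\}$ for each $\varepsilon>0$. Therefore
\begin{equation}\label{k2}
\|\nabla y\|_{L^2(\Omega_\varepsilon)}+\beta\|y\|_{L^2(\Omega_\varepsilon)}\leqslant C_\varepsilon(1+e)/\beta .
\end{equation}
The equation shows that $(1+i\beta a^2)\Delta y\in L^2(\Omega)$, so $y\in H^2_{\rm loc}(\Omega)$. It also gives
$$(1+i\beta a^2)\Delta z=-af-\beta^2z+2\nabla a\cdot\nabla y+y\Delta a .$$
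Hence $\|\Delta z\|\leqslant C(1+J)$.

Fix a real $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\cO$, and take $\varphi=\chi(x\cdot\nabla y+\frac n2y)$. Then
$$a\varphi=\chi\big(x\cdot\nabla z+\tfrac n2z-(x\cdot\nabla a)y\big),$$
so $\|\nabla(a\varphi)\|\leqslant C(1+J)$ by the interior elliptic estimate for $z$. Integration by parts gives
$$\re\int_\Omega(\nabla y\cdot\nabla\bar\varphi-\beta^2y\bar\varphi)\,dx=\|\nabla y\|^2+O\Big(\int_{\{\chi\neq1\}}(|\nabla y|^2+\beta^2|y|^2)\,dx\Big).$$
By \eqref{weak} and \eqref{k2},
\begin{equation}\label{k3}
\|\nabla y\|^2=\re\int_\Omega\chi\bar f\big(x\cdot\nabla y+\tfrac n2y\big)dx+O\big(e(1+J)+\beta^{-2}(1+e)^2\big).
\end{equation}
With \eqref{k1}, this yields $J^2\leqslant C(1+J^{3/2})$. Thus $J\leqslant C$ and $\varrho=O(1/\beta)$.

\medskip
\emph{Step 2: $\eta_-\geqslant c/\beta$ in a box.} Suppose not. Then there is a sequence $\beta\to\infty$, with corresponding $f\in\cQ_\beta$, along which $e\to0$. Put $v=E_\beta f$. By Step 1, $\|f-v\|=O(1/\beta)$. Moreover $\|v\|\to1$ and $\|\nabla v\|\leqslant C\beta$. Thus \eqref{k3} becomes
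\begin{equation}\label{k4}
\|\nabla y\|^2=\re\int_\Omega\chi\bar v\,x\cdot\nabla y\,dx+o(1).
\end{equation}
Let $\psi=(b^2-|x|^2)_+$, and take $\varphi=\psi v$ in \eqref{weak}. The damping term vanishes because $a\psi=0$. We obtain
$$\int_\Omega\psi f\bar v\,dx=\int_\Omega\nabla\psi\cdot(\bar v\nabla y-y\nabla\bar v)\,dx+\langle\psi y,(L-\beta^2)v\rangle .$$
By \eqref{window}, it follows that
\begin{equation}\label{k5}
\int_\Omega\psi|v|^2dx=-2\int_{\cO}x\cdot(\bar v\nabla y-y\nabla\bar v)\,dx+o(1).
\end{equation}

We claim that $\int_{\cO}$ may be replaced here by $\int_\Omega\chi$. For fixed $\varepsilon$, the contribution of $\Omega_\varepsilon$ tends to zero by \eqref{k2}. The contribution of the shell $b\leqslant|x|\leqslant b+\varepsilon$ is at most
\begin{equation}\label{k6}
C\Big(\int_{b\leqslant|x|\leqslant b+\varepsilon}(|v|^2+\beta^{-2}|\nabla v|^2)\,dx\Big)^{1/2}.
\end{equation}
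Extend $v$ by odd reflection to a flat torus $\mathbb T$. Its frequencies satisfy $|\xi|^2=\beta^2+O(1)$. Along a subsequence, $v$ therefore has a semiclassical defect measure on $\mathbb T\times S^{n-1}$, which is invariant under $(x,\xi)\mapsto(x+t\xi,\xi)$; see \cite[Chapter 5]{Zw}. Both $|v|^2dx$ and $\beta^{-2}|\nabla v|^2dx$ converge weakly to the projection of this measure on $\mathbb T$. Each trajectory meets $\partial\cO$ at a discrete set of times. By invariance and Fubini's theorem, the projection gives no mass to $\partial\cO$. Hence the upper limit of \eqref{k6} as $\beta\to\infty$ tends to zero with $\varepsilon$. This proves the claim.

Since $\|y\|=O(1/\beta)$, integration by parts gives
$$\int_\Omega\chi\,x\cdot(\bar v\nabla y-y\nabla\bar v)\,dx=2\int_\Omega\chi\bar v\,x\cdot\nabla y\,dx+o(1).$$
Combining this with \eqref{k4} and \eqref{k5}, we find
$$\int_\Omega\psi|v|^2dx+4\|\nabla y\|^2=o(1).$$
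Since $\|v\|\to1$, this contradicts Lemma \ref{box} with $\omega=\{|x|<b/2\}$.
\end{proof}

\section{Optimality of the rates and of the hypotheses}

\subsection{Optimality}

In the first three examples, $(A,D)$ is any pair satisfying (i).

\begin{example}{\bf Every exponent is attained.}
Let $Z=H_0$ and $g=L^{r/2}$, where $-1/2<r\leqslant1$. The eigenvalues of $R(\beta)$ are $(\mu-\beta^2+i\beta\mu^r)^{-1}$. Treating separately the cases $|\mu-\beta^2|\geqslant\beta^2/2$ and $|\mu-\beta^2|<\beta^2/2$, we get $\varrho\leqslant C(\beta^{-2}+\beta^{-1-2r})$. So (ii) holds. Each eigenline is a simple subspace, and $\ell_*=\infty$. By Corollary \ref{optimal}, the system
$$U''+LU+AU+DL^rU'=0$$
decays at the optimal rate $t^{-1/(2+2r)}$. For $r<0$ the scalar equation is not exponentially stable, yet the system decays faster than for $r=0$.
\end{example}

In the next two examples $\Omega$ is the unit ball and $n\in\{2,3\}$. Let $\mathcal Y_k$ be a real spherical harmonic of degree $k$, and put $\Lambda=k(k+n-2)$. Let $X_k$ be the subspace of $L^2(\Omega)$ formed by the functions $h(|x|)\mathcal Y_k(x/|x|)$.

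\begin{example}{\bf The rate $t^{-3/8}$ is optimal in the ball.}
Consider \eqref{bdry} with $A$ positive definite. The subspace $X_k$ is simple. Let $\tau$ be the least eigenvalue of the Neumann operator $-\Delta$ in $X_k$, with real unit eigenfunction $\phi$. Clearly $\tau\geqslant\Lambda$. The test function $h(s)=(s-1+\varepsilon)_+$ with $\varepsilon=k^{-2/3}$ gives, for large $k$,
$$\tau\leqslant\Lambda(1-\varepsilon)^{-2}+C\varepsilon^{-2}\leqslant\Lambda+Ck^{4/3}.$$
Multiplying $\Delta\phi+\tau\phi=0$ by $x\cdot\nabla\phi$ gives Rellich's identity
$$2\tau=\int_\Gamma(\tau\phi^2-|\nabla\phi|^2)\,d\Gamma=(\tau-\Lambda)\|g\phi\|^2 .$$
Hence $\|g\phi\|\geqslant ck^{1/3}\geqslant c'\tau^{1/6}$. Corollary \ref{optimal}(b) with $r=1/3$ shows that the rate in Theorem \ref{thB}(a) is optimal.
\end{example}

\begin{example}{\bf Theorem \ref{thKV} depends on the geometry.}
Consider \eqref{KV} in the ball, where $a$ is radial, satisfies \eqref{core}, and equals $1$ for $|x|\geqslant1/2$. By Step 1 in the proof of Theorem \ref{thKV}, $\varrho=O(1/\beta)$. Theorem \ref{main}(c) with $r=1$ gives the rate $t^{-1/4}$. We show that it is optimal.

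The subspace $X_k$ is reducing. Test functions supported near $\Gamma$ show that its least Dirichlet eigenvalue $\mu$ satisfies $\mu/\Lambda\to1$. Take $\beta$ as in \eqref{lowerX}, and let $f\in\cQ_\beta\cap X_k$ and $v=E_\beta f$. Let $\zeta$ be a smooth real radial function, equal to $1$ for $|x|\leqslant2/3$ and to $0$ for $|x|\geqslant3/4$. Then
\begin{align*}
\big(\tfrac{16}9\Lambda-\beta^2\big)\|\zeta v\|^2&\leqslant\|\nabla(\zeta v)\|^2-\beta^2\|\zeta v\|^2\\
&=\re\langle(L-\beta^2)v,\zeta^2v\rangle+\|v\nabla\zeta\|^2\leqslant C .
\end{align*}
Thus $\|\zeta v\|=O(1/\beta)$. For $w=(1-\zeta)v$ we have $\|gw\|\leqslant C\beta$, and $g^*gw=-\Delta w=\beta^2w+O(\beta)$ in $L^2(\Omega)$. Hence $f=\beta^{-2}g^*gw+O(1/\beta)$ in $L^2(\Omega)$. Now \eqref{gR} gives $\|gRf\|\leqslant C\beta^{-2}$. By \eqref{lowerX}, $\|(i\beta-\cA)^{-1}\|\geqslant c\beta^4$ along a sequence $\beta\to\infty$.
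\end{example}

In the last two examples $H_0=\bigoplus_{k\geqslant1}\mathbb C^2$. We write $e_1,e_2$ for the standard basis of the $k$-th block, and $e_\pm=e_1\pm e_2$.

\begin{example}\label{exN}{\bf The optimal rate can change with the number of equations.}
On the $k$-th block let
$$L=k^2+\diag(0,1),\qquad g=(I+k^2e_+e_+^T)^{1/2},$$
and let $Z=H_0$. Since $g^*g\geqslant I$, we have $\varrho\leqslant1/\beta$ and $\ell_*=\infty$.

First let $N=2$, with any pair satisfying (i), and take $\delta=1/4$. Then $A_0$ is a number, so $\Ran E_\beta$ is either zero or spanned by one basis vector of some block. Let $f\in\cQ_\beta$, and pair the equation for $Rf$ with the vector $e_-$ of that block. Since $\|ge_-\|=\sqrt2$,
$$1-C\varrho\leqslant|\langle f,e_-\rangle|\leqslant C\varrho+\sqrt2\,\beta\|gRf\| .$$
So $\eta_-\geqslant c/\beta$. By Theorem \ref{main}(c) and Corollary \ref{optimal}(a), the optimal rate is $t^{-1/2}$.

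Now let $N=3$ and
$$A=\begin{pmatrix}2&1&1\\1&3&0\\1&0&2\end{pmatrix},\qquad D=\diag(1,0,0).$$
Condition (i) holds, and Theorem \ref{main}(c) with $r=1$ gives the rate $t^{-1/4}$. In the $k$-th block take
$$\beta^2=k^2+3,\qquad y=-\frac{e_+}{i\beta(1+2k^2)},\qquad U=(y,e_1,e_2)^T .$$
Then $P(\beta)U=((L+2-\beta^2)y,y,y)^T=O(\beta^{-3})$. By Lemma \ref{pencil}, the resolvent is at least $c\beta^4$. So the optimal rate is $t^{-1/4}$. In particular, the optimal rate is not determined by $L$ and $g$ alone.
\end{example}

\begin{example}{\bf Condition (ii) cannot be weakened to $\varrho=O(1)$.}
Let $Z=\ell^2$, and on the $k$-th block let
$$L=k^2+\diag(0,1+2^{-k}),\qquad g=k^{-1/2}e_+^T .$$
Then $g$ is bounded on $H_0$. The blocks of $L-\beta^2+i\beta g^*g$ are
$$t+\diag(0,1+\varepsilon)+is\,e_+e_+^T,\qquad t=k^2-\beta^2,\quad\varepsilon=2^{-k},\quad s=\beta/k .$$
If $|t|\geqslant3$, the Hermitian part is definite and the inverse has norm at most $1$. If $|t|\leqslant3$ and $\beta$ is large, then $(t,\varepsilon,s)\in[-3,3]\times[0,1]\times[1/2,2]$. All the matrices in this compact family are invertible, because a nonzero null vector would be both orthogonal to $e_+$ and an eigenvector of $\diag(0,1+\varepsilon)$. Hence $\varrho=O(1)$.

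Take $A=\diag(1,0)$, and let all entries of $D$ equal $1$, so that (i) holds. The eigenvalues of $L+A$ are simple, and no eigenvector satisfies $DgU=0$. Thus $\cN=\{0\}$. However, for $\beta^2=k^2+1$ and $U=(e_1,-e_2)^T$ we have $\|P(\beta)U\|=2^{-k}$. By Lemmas \ref{BT} and \ref{pencil}, the system has no polynomial decay rate.
\end{example}

\subsection{Conclusion}

Under Kalman's condition and an $o(|\beta|)$ bound on the scalar resolvent, the decay of \eqref{system} is controlled from both sides by the scalar quantities $\eta_\pm$. The two bounds give the same exponent when the scalar problem splits into simple subspaces, and also when $\varrho=O(1/\beta)$ and $\eta_-\geqslant c/\beta$. We do not claim that they do so in general. The following questions are not settled here.
\begin{enumerate}
\item In the setting of Theorem \ref{thB}(a), the best exponent lies in $[3/8,1/2]$, and it equals $3/8$ for the ball. Which geometric properties of $\Gamma$ determine it?
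\item Does Theorem \ref{thKV} remain true when the zero set of $a$ is an arbitrary compact subset of the box with nonempty interior?
\item Are there similar two-sided estimates for unequal propagation speeds or nonsymmetric couplings, two extensions proposed in \cite{RZ}?
\end{enumerate}

\end{document}
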